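# Local Loss Optimization with Too Few States: Near-Optimal Learning of Operator Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Balle, Quattoni and Carreras showed that minimizing a local loss recovers a weighted automaton exactly, provided the hypothesis has at least as many states as the target. This paper removes that proviso. Given a square-summable target $f$ of finite rank over any alphabet, and any $n\ge r$, we compute in polynomial time an automaton with $n$ states. Its $\ell_2$ error is at most $1+O(\Lambda\sqrt{rn}/(n-r+1))$ times the error $\rho$ of the best automaton with $r$ states, where $\Lambda=\log(2n\|H_f\|_F/\rho)$ and $H_f$ is the Hankel matrix of $f$. The length of strings thus enters only through a logarithm, whereas earlier methods pay a power of the length in the error or in the number of states. We also obtain a finite-sample guarantee for arbitrary distributions over strings that involves neither a basis nor a smallest singular value.

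## 1. Introduction

Many models of sequential data, Hidden Markov Models among them, assign a value to a string by multiplying one linear operator per symbol. The spectral method (Hsu et al., 2009) estimates these operators from a singular value decomposition (SVD) of observable statistics, and so avoids the local optima of likelihood maximization. Its analysis usually supposes that the learner is allowed as many states as the target has. Real data rarely come from a small automaton, and in practice the number of states is a budget.

Balle et al. (2012) recast the spectral method as the minimization of a *local loss*, determined by finitely many values of the target $f$. Their main result (Theorem 2 in that paper) says that if the number of states $n$ is at least the rank of $f$, then every minimizer computes $f$, and the SVD finds one. It gives no information when $n$ is smaller than the rank.

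Later work has addressed this case in several ways. Kulesza et al. (2014) showed that discarding even a small singular value can produce a large error, and Kulesza et al. (2015) obtained bounds for weighted Hankel matrices of unbounded size. Balle et al. (2019) proved that truncating the SVD of the whole Hankel matrix gives a squared $\ell_2$ error of at most $\sum_{i>n}\sigma_i^2$. For targets supported on strings of length at most $T$, the error is then within a factor $\sqrt{T+1}$ of the optimum. For one-letter alphabets, the best approximation in the spectral norm of the Hankel matrix can be computed exactly (Balle et al., 2021).

A parallel line of work concerns tensor trains, which use different operators at each position (Oseledets, 2011). There, $(1+\varepsilon)$ times the best rank-$r$ error can be reached with $\tilde O(Tr/\varepsilon)$ states per position (Mahankali et al., 2022), and even with $O(r/\varepsilon)$ (Cedillo Vayson de Pradenne & Cotler, 2026). Viewed as automata, however, these hypotheses have a number of states at least proportional to $T$. For general alphabets, then, all the polynomial-time guarantees we know of lose a power of the length, either in the error or in the size of the model.

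The first contribution of this paper is a version of the local loss that remains meaningful for every $n$. It is the squared Frobenius norm of a residual matrix. This norm bounds the global error of the hypothesis from above, and the small singular values of the same matrix bound the error of every competitor from below.

The second and main contribution is a polynomial-time algorithm that makes the dependence on the length logarithmic. With $\Lambda$ as in the abstract, it matches the best $r$-state automaton within a factor $O(r\Lambda)$ using exactly $r$ states, within $O(\Lambda)$ using $2r$ states, and within $1+\varepsilon$ using $O(r\Lambda^2/\varepsilon^2)$ states. For strings of length at most $T$, a variant with $3r$ states achieves the factor $O(\log T)$. The output is an ordinary weighted automaton, with one operator per symbol.

The third contribution is a guarantee for learning from a sample, with no assumption on the distribution. We also exhibit targets on which the SVD method outputs the zero function although two states suffice for an arbitrarily small error.

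## 2. Weighted Automata and Contractive Systems

### 2.1. Preliminaries and Notation

Let $\Sigma=\{a_1,\dots,a_m\}$, and let $\lambda$ be the empty string. A *weighted automaton* (WA) with $n$ states, $B=\langle\alpha^\top,\beta,\{B_a\}\rangle$, computes $f_B(x)=\alpha^\top B_x\beta$, where $B_x=B_{x_1}\cdots B_{x_t}$. The *Hankel matrix* of $f:\Sigma^*\to\mathbb R$ is $H_f(u,v)=f(uv)$. Its rank, written $\operatorname{rank}(f)$, is the least number of states of a WA computing $f$.

Finite sets of prefixes and suffixes $(\mathcal U,\mathcal V)$, both containing $\lambda$, form a *basis* if the corresponding sub-block $H$ of $H_f$ has rank $\operatorname{rank}(f)$. A minimal WA for $f$ can then be computed from $H$ and the blocks $H_a(u,v)=f(uav)$ (Balle et al., 2012, Lemma 1).

Functions on $\Sigma^*$ are treated as column vectors. We use $\|\cdot\|$ for the $\ell_2$ and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $M^+$ for the pseudo-inverse. If $M$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$, we put
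$$\operatorname{tail}_k(M)=\Big(\sum_{i>k}\sigma_i^2\Big)^{1/2}.$$
By the Eckart–Young theorem, this is the Frobenius distance from $M$ to the matrices of rank at most $k$. Logarithms written $\log$ are in base 2, and $C$ denotes a universal constant that may vary between statements. Running times count exact arithmetic operations and singular value decompositions of matrices of polynomial size.

### 2.2. Square-Summable Functions over Strings

Let $\mathcal R$ be the vector space of square-summable functions of finite rank. Any $f$ of finite rank can be moved into $\mathcal R$ by the substitution $f(x)\mapsto c^{|x|}f(x)$ with $c>0$ small. This preserves all ranks, so our results cover every target of finite rank in a correspondingly weighted norm.

For square-summable $f$, our benchmark is
$$\rho_r(f)=\min\{\|f-g\|:\operatorname{rank}(g)\le r\}.$$
Having rank at most $r$ is a condition on minors and survives pointwise limits. Hence the minimum is attained, by Fatou's lemma, and it is positive when $\operatorname{rank}(f)>r$.

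A *contractive system* with $n$ states is a matrix $\mathbf B=[\beta,B_{a_1},\dots,B_{a_m}]\in\mathbb R^{n\times(1+mn)}$ with $\|\mathbf B\|\le1$. Its *feature matrix* $X$ has rows $X(v,:)=(B_v\beta)^\top$ for $v\in\Sigma^*$. Thus $X\alpha$ is the function computed by $\langle\alpha^\top,\beta,\{B_a\}\rangle$. Induction on $t$ gives
$$\sum_{|v|<t}B_v\beta\beta^\top B_v^\top+\sum_{|v|=t}B_vB_v^\top\preceq I,\tag{1}$$
with equality if $\mathbf B\mathbf B^\top=I$. In particular $\|X\|\le1$.

Every $h\in\mathcal R$ has an *orthonormal form*, as follows. Let the columns of $X_0$ be an orthonormal basis of the row space of $H_h$. This space is closed under $q(\cdot)\mapsto q(a\,\cdot)$, so $X_0(av,:)=X_0(v,:)B_a^\top$ for some matrices $B_a$. Put $\beta^\top=X_0(\lambda,:)$ and $\mathbf B_0=[\beta,B_{a_1},\dots,B_{a_m}]$. Then $X_0$ is the feature matrix of $\mathbf B_0$, and splitting the sum $X_0^\top X_0=I$ by first symbol gives $\mathbf B_0\mathbf B_0^\top=I$. Writing $h=X_0\alpha$, we have
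$$H_h=Q_0X_0^\top,\qquad Q_0(u,:)=\alpha^\top B_u.\tag{2}$$

By (1), $\sum_{|u|=t}B_uB_u^\top\to0$. These matrices are the iterates of a positive linear map applied to $I$, so the convergence is geometric. Therefore
$$\|H_h\|_F^2=\sum_x(|x|+1)h(x)^2<\infty.$$
Note that $\|H_h\|_F^2/\|h\|^2$ is one plus the mean length of a string under the weights $h(x)^2$.

Let $T_a$ be the shift $(T_aq)(u)=q(ua)$, and let $\mathcal C_h$ be the column space of $H_h$. This space has dimension $\operatorname{rank}(h)$, contains $h$, and is invariant under every $T_a$. Given a WA for $h$, one can minimize it and compute its two Gramians by solving linear systems (Balle et al., 2019). This yields, in polynomial time, the orthonormal form and the matrices of the $T_a$ in an orthonormal basis of $\mathcal C_h$. The prefix-indexed matrices used by our algorithms all have their columns in $\mathcal C_h$ and are stored in this basis.

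### 2.3. Duality between Systems and Residuals

Fix a contractive system $\mathbf B$ with feature matrix $X$, and let $h\in\mathcal R$. Define
$$Q=H_hX,\qquad \bar Q=[h,T_{a_1}Q,\dots,T_{a_m}Q],\qquad R_h=\bar Q\,(I-\mathbf B^\top\mathbf B)^{1/2}.$$
We call $R_h$ the *residual* of $h$. It is linear in $h$. Splitting the sum $H_hX$ by the first symbol of the suffix gives
$$Q=\bar Q\mathbf B^\top,\qquad\text{and hence}\qquad R_hR_h^\top=\bar Q\bar Q^\top-QQ^\top.\tag{3}$$

Part (1) of the next lemma is an energy balance familiar from the dilation theory of row contractions (Popescu, 1989) and, for one letter, from lossless filters (Regalia, 1995).

**Lemma 1.** *For all $g,h\in\mathcal R$ the following hold:*

1. $\langle R_h,R_g\rangle=\langle h-XX^\top h,\,g\rangle$;
2. $\|h-XX^\top h\|\le\|R_h\|_F\le\|h\|$;
3. $\operatorname{rank}(R_g)\le\operatorname{rank}(g)$, *and* $\operatorname{tail}_r(R_h)\le\rho_r(h)$ *for every $r$.*

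*Proof.* We have $\sum_a\|T_aQ\|_F^2=\|Q\|_F^2-\|Q(\lambda,:)\|^2$ and $Q(\lambda,:)=h^\top X$. Taking traces in (3) gives $\|R_h\|_F^2=\|h\|^2-\|X^\top h\|^2$, and part (1) follows by polarization. Part (2) follows because $0\preceq I-XX^\top\preceq I$. The columns of $R_g$ lie in $\mathcal C_g$, which proves the rank bound. Finally, if $g$ attains $\rho_r(h)$, then $\operatorname{tail}_r(R_h)\le\|R_h-R_g\|_F\le\|h-g\|$. $\square$

Each system thus yields a matrix $R_hR_h^\top$. In the other direction, every smaller positive semidefinite matrix also comes from a system.

**Lemma 2.** *Let $0\preceq Z\preceq R_hR_h^\top$. One can compute in polynomial time a contractive system $\mathbf B'$ with $\operatorname{rank}(h)$ states whose residual satisfies $R'_hR_h'^\top=Z$.*

*Proof.* Let $\Phi(Y)=\sum_aT_aYT_a^\top$, acting on symmetric matrices with range in $\mathcal C_h$. Since $\operatorname{tr}\Phi^t(qq^\top)=\sum_{|x|\ge t}q(x)^2\to0$, the spectral radius of $\Phi$ is less than one. Put
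$$Y=QQ^\top+\sum_{t\ge0}\Phi^t(R_hR_h^\top-Z)\succeq0,$$
which is computed by solving a linear system. By (3), $hh^\top+\Phi(Y)-Y=Z$.

Factor $Y=Q'Q'^\top$ with $\operatorname{rank}(h)$ columns, and let $\bar Q'=[h,T_{a_1}Q',\dots,T_{a_m}Q']$. Then $\bar Q'\bar Q'^\top-Q'Q'^\top=Z\succeq0$. It follows that $\mathbf B'=((\bar Q')^+Q')^\top$ is contractive and that $Q'=\bar Q'\mathbf B'^\top$. Iterating this equation gives
$$Q'(u,:)=\sum_{|v|<t}h(uv)X'(v,:)+\sum_{|v|=t}Q'(uv,:)B_v'^\top,$$
where $X'$ is the feature matrix of $\mathbf B'$. By (1), the last sum has squared norm at most $\sum_{|v|=t}\|Q'(uv,:)\|^2$, which tends to zero. So $Q'=H_hX'$, and (3) applied to $\mathbf B'$ gives the claim. $\square$

## 3. Learning Small WA via Loss Minimization

In this section $f\in\mathcal R$ has rank $d$ and is given by its exact blocks $H,\{H_a\}$ on a basis, or by any WA. Balle et al. (2012) minimize
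$$\|HX\beta-H(:,\lambda)\|^2+\sum_a\|HXB_a-H_aX\|_F^2\quad\text{s.t. }X^\top X=I,\tag{SO}$$
and prove that every optimal solution computes $f$ when $n\ge d$.

A small nonzero value of (SO) does not imply a small error. To see this, write $H=PS$ and $H_a=PA_aS$ using a minimal WA with final vector $\alpha_\infty$, and suppose $|\mathcal V|\ge d+n$. By tilting one of $n$ orthonormal vectors in $\ker S$, we get a feasible $X$ with $SX=\epsilon\,\alpha_\infty e_1^\top$. The choice $\beta=e_1/\epsilon$, $B_a=0$ has loss $O(\epsilon^2)$, and yet its automaton vanishes on every nonempty string.

We therefore move the norm constraint from $X$ to the operators, and let $X$ be their feature matrix. Over systems with $n$ states, the problem becomes
$$\min_{\mathbf B}\ \ell_n(\mathbf B)=\|R_f\|_F^2\quad\text{s.t. }\|\mathbf B\|\le1.\tag{CL}$$
If $\mathbf B\mathbf B^\top=I$ then $R_f=\bar Q-Q\mathbf B$, so $\ell_n$ is the objective of (SO) for the whole Hankel matrix. By Section 2.2, the loss is still determined by the finite blocks $H$ and $\{H_a\}$. Consistency now extends to every $n$.

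**Proposition 3.** *For every $n\ge1$ the optimal value of (CL) is $\rho_n(f)^2$. For any optimal solution, the WA $B=\langle f^\top X,\beta,\{B_a\}\rangle$ satisfies $\|f-f_B\|=\rho_n(f)$.*

*Proof.* We have $f_B=XX^\top f$, so Lemma 1 gives $\ell_n\ge\|f-f_B\|^2\ge\rho_n(f)^2$. Conversely, take the orthonormal form of a function $g$ attaining $\rho_n(f)$, padded with zeros to $n$ states. Then $XX^\top$ is an orthogonal projection whose range contains $g$, so $\ell_n=\|f-XX^\top f\|^2\le\rho_n(f)^2$. $\square$

Solving (CL) exactly is intractable. For $n=1$ and a symmetric $f$ supported on $\Sigma^3$, it amounts to computing the spectral norm of a symmetric 3-tensor, which is NP-hard (Hillar & Lim, 2013). Our main result is that the optimal error can nevertheless be approximated well.

**Theorem 4.** *Let $f\in\mathcal R$ have rank $d$, and let $n\ge r\ge1$. There is a deterministic algorithm that outputs a WA $B$ with at most $n$ states such that $f_B=f$ if $d\le n$, and otherwise*
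$$\|f-f_B\|\le\Big(1+C\,\Lambda\,\frac{\sqrt{rn}}{n-r+1}\Big)\,\rho_r(f),\qquad \Lambda=\log\frac{2n\|H_f\|_F}{\rho_r(f)}.$$
*Its running time is polynomial in the size of the input, $n$ and $\Lambda$.*

Exact recovery is the case $r=d$. For $r<d$, the approximation factor is $O(r\Lambda)$ at $n=r$ and $O(\Lambda)$ at $n=2r$. For $\varepsilon\in(0,1]$, it is at most $1+\varepsilon$ for some
$$n=O\Big(\frac r{\varepsilon^2}\log^2\frac{2r\|H_f\|_F}{\varepsilon\rho_r(f)}\Big).$$
None of these quantities involves $d$, $m$, or a gap between singular values.

A variant allows a direct comparison with the error bound $\operatorname{tail}_r(H_f)$ of Balle et al. (2019). With three times as many states, their approximation factor is replaced by its logarithm.

**Theorem 5.** *If $d>r\ge1$, one can compute within the same time bound a WA $B$ with at most $3r$ states such that*
$$\|f-f_B\|\le C\,\rho_r(f)\,\log\Big(2+\frac{\operatorname{tail}_r(H_f)}{\rho_r(f)}\Big).$$
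*If $f$ vanishes on strings longer than $T$, the error is at most $C\rho_r(f)\log(T+2)$.*

The next two subsections describe the algorithms. Both theorems are deduced from them in Appendix A.3.

### 3.1. Removing States by Damping

The SVD method discards states in one step, using a criterion that favors long-lived states even when they contribute little to $f$. We instead weaken states gradually, and recompute the criterion as we go.

Let $h=X_0\alpha$ have orthonormal form $\mathbf B_0$ with $p$ states. For a $p\times p$ matrix $D\succeq0$, the *damped system* is $\mathbf B_D=(I+D)^{-1}\mathbf B_0$. Let $X_D$ be its feature matrix and $Q_D=H_hX_D$. By (3),
$$Q_D(I+D)=h\beta^\top+\sum_aT_aQ_DB_a^\top.\tag{4}$$
For $D\succ0$ this is a nonsingular linear system in $p^2$ unknowns (see Appendix A.1).

The matrix $M=Q_DD^{1/2}$ measures the loss caused directly by the damping. It is dominated by a residual, so by Lemma 1 it lies within $\rho_k(h)$ of a matrix of rank $k$, *whatever $D$ is*. The damping can therefore be doubled in all but $k$ directions at a cost of $\rho_k(h)$. The exempt directions may change from step to step, but a determinant argument shows that only a few can remain weakly damped for long. This reweighting is reminiscent of the log-det heuristic for rank minimization (Fazel et al., 2003).

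**Algorithm 1** Damp

**Input:** $h\in\mathcal R$, integers $1\le k\le n$ and $L\ge1$, threshold $\tau>0$
**Output:** a function $h'$, or the report "blocked"

1. If $p=\operatorname{rank}(h)\le n$, return $h$.
2. Set $D\leftarrow2^{-L}I$ and $J\leftarrow\lceil L(n+1)/(n+1-k)\rceil$.
3. Repeat $J$ times:
   - Compute $M=Q_DD^{1/2}$. If $\operatorname{tail}_k(M)>\tau$, report "blocked" and stop.
   - Let $P$ be the orthogonal projection onto the last $p-k$ right singular vectors of $M$.
   - Set $D\leftarrow D+D^{1/2}PD^{1/2}$.
4. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $D$ with eigenvalue less than 1.
5. Return $h'=X'\alpha$, where $X'$ is the feature matrix of $\Pi(I+D)^{-1}\mathbf B_0$.

**Proposition 6.** *The following hold for Algorithm 1.*

1. *At every step $MM^\top\preceq R_hR_h^\top$, where $R_h$ is the residual for $\mathbf B_D$. In particular, the algorithm is not blocked if $\tau\ge\rho_k(h)$.*
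2. *Any output $h'$ has rank at most $n$. If $\|H_h\|_F^2\le2^L\tau^2$, it satisfies $\|h-h'\|\le4(J+1)\tau$.*

The proof is given in Appendix A.1.

### 3.2. Approaching the Optimal Error

To bring the factor close to one, we run Algorithm 1 with $k$ much larger than $r$ and with a threshold well below $\rho_r(h)$. It may then be blocked. When that happens, the matrix $M$ tells us how to move $h$ closer to all nearby functions of rank $r$ at once.

Suppose the algorithm is blocked at a matrix $M$ with singular values $\sigma_i$. Let $Z$ be obtained from $MM^\top$ by capping its eigenvalues at $\sigma_{k+1}^2$. By Proposition 6, Lemma 2 applies to $Z$. Let $X'$ be the feature matrix of the resulting system, and define
$$\operatorname{Shrink}(h)=X'X'^\top h.$$
This function has rank at most $\operatorname{rank}(h)$. Capping the discarded singular values is the idea behind Frequent Directions (Liberty, 2013), and Cedillo Vayson de Pradenne & Cotler (2026) use a related shrinkage for tensor trains.

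**Lemma 7.** *Let $\mu=\sqrt{r/k}\le1/8$, and suppose Algorithm 1 is blocked with $\tau=8\mu\gamma$. Then every $g$ with $\operatorname{rank}(g)\le r$ and $\|h-g\|\le\gamma$ satisfies*
$$\|\operatorname{Shrink}(h)-g\|^2\le\|h-g\|^2-\tau^2/2.$$

*Proof.* Let $R'$ denote residuals for the system of Lemma 2, and put $t=\|R'_h\|_F$. Since $t^2=\operatorname{tr}Z=k\sigma_{k+1}^2+\operatorname{tail}_k(M)^2$, we have $t>\tau$ and $\|R'_h\|=\sigma_{k+1}\le t/\sqrt k$.

Let $e=h-\operatorname{Shrink}(h)$. Lemma 1 gives $\|e\|\le t$ and $\langle e,h\rangle=t^2$. It also gives $\operatorname{rank}(R'_g)\le r$ and $\|R'_g\|_F\le t+\gamma$. Hence
$$\langle e,g\rangle=\langle R'_h,R'_g\rangle\le\|R'_h\|\sqrt r\,\|R'_g\|_F\le\mu t(t+\gamma)\le t^2/4.$$
Therefore $\|h-e-g\|^2\le\|h-g\|^2-2t^2+t^2/2+t^2=\|h-g\|^2-t^2/2$. $\square$

Alternating Damp and Shrink produces a function of rank at most $n$ that is hardly farther from the optimum than our current bound allows. We use this as an approximate projection in a gradient descent on $\|f-h\|^2$, much as iterative hard thresholding uses a projection of relaxed rank (Jain et al., 2014). To keep $\|H_h\|_F$ under control, we also apply a slight discount $(\Gamma h)(x)=(1-\omega)^{|x|}h(x)$, which preserves ranks.

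**Algorithm 2** Fit

**Input:** $f\in\mathcal R$, integers $1\le r\le n$, a guess $0<\hat\rho\le\|H_f\|_F$
**Output:** a WA with at most $n$ states

1. Set $L\leftarrow\lceil5\log(2n\|H_f\|_F/\hat\rho)\rceil$.
2. If $n<128r$, return Damp$(f,r,n,L,\hat\rho)$, or the zero function if it is blocked.
3. Set $k\leftarrow\lfloor n/2\rfloor$, $\mu\leftarrow\sqrt{r/k}$, $\kappa\leftarrow96L\mu$, $\omega\leftarrow\hat\rho^2/(n^3\|H_f\|_F^2)$, $h\leftarrow f$ and $\gamma\leftarrow\hat\rho$.
4. Repeat the following round:
   - (a) Set $h\leftarrow\Gamma h$ and call Damp$(h,k,n,L,8\mu\gamma)$. If it is blocked, set $h\leftarrow\operatorname{Shrink}(h)$ and redo (a). After $n$ blocked calls in one round, go to step 5.
   - (b) Record the output $h'$. If $\kappa>1/8$ or $\gamma\le\mu\hat\rho$, go to step 5.
   - (c) Set $h\leftarrow(1-4\kappa)h'+4\kappa f$ and $\gamma\leftarrow(1-\kappa)\gamma$.
5. Return the recorded function closest to $f$, or the zero function if there is none.

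**Proposition 8.** *For every guess, Algorithm 2 runs in time polynomial in the size of the input, $n$ and $L$. If $\hat\rho\ge\rho_r(f)$, its output $B$ satisfies*
$$\|f-f_B\|\le\rho_r(f)+C\,L\,\frac{\sqrt{rn}}{n-r+1}\,\hat\rho.$$

The proof is given in Appendix A.2.

## 4. Choosing the Local Loss from a Sample

So far the blocks have been exact and a basis has been given. Balle et al. (2012) show that a basis can be found from random strings, with a sample size that depends on condition numbers of the target. Since our results allow targets of any rank, we can skip this step and apply them to the empirical distribution itself.

Let $\mathcal D$ be any distribution over $\Sigma^*$, of finite or infinite rank. Let $\hat f$ be the empirical distribution of $N$ independent strings from $\mathcal D$, and let $T$ be the length of the longest. The prefix tree of the sample is a WA for $\hat f$ with at most $1+NT$ states. We run Algorithm 2 on $\hat f$ with every guess of the form $2^{-i}\|H_{\hat f}\|_F$, $i\ge0$, that is at least $N^{-1/2}$. We keep the output $B$ closest to $\hat f$.

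**Theorem 9.** *Let $n\ge r\ge1$ and $\xi=(1+\sqrt{\ln(1/\delta)})/\sqrt N$. The procedure above runs in time polynomial in $N,T,m,n$. With probability at least $1-\delta$,*
$$\|\mathcal D-f_B\|\le\xi+\Big(1+C\,\frac{\sqrt{rn}}{n-r+1}\log\big(2nN(T+1)\big)\Big)\big(\rho_r(\mathcal D)+\xi\big).$$

*Proof.* We have $\mathbb E\|\hat f-\mathcal D\|^2\le1/N$, and changing one string changes $\|\hat f-\mathcal D\|$ by at most $\sqrt2/N$. By McDiarmid's inequality, $\|\hat f-\mathcal D\|\le\xi$ with probability at least $1-\delta$. In that event $\rho_r(\hat f)\le\rho_r(\mathcal D)+\xi$.

Let $y=\max\{\rho_r(\hat f),N^{-1/2}\}$. Since $y\le\|\hat f\|\le\|H_{\hat f}\|_F\le\sqrt{T+1}$, one of the guesses lies in $[y,2y)$, and every guess has $L=O(\log(2nN(T+1)))$. As $y\le\rho_r(\mathcal D)+\xi$, the result follows from Proposition 8 and the triangle inequality. $\square$

In particular, a distribution of rank $r$ is learned by an automaton with $r$ states at the rate $r\log(2rN(T+1))/\sqrt N$, however small the singular values of its Hankel matrix are. The guarantee is in $\ell_2$ and does not imply one in total variation. As with the SVD method, the hypothesis may take negative values.

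## 5. Comparison with the SVD Method

The gap between Theorem 4 and the bounds known for the SVD method is not an artifact of their analysis. Let us give that method the whole Hankel matrix, with no noise. With $n$ states it uses the initial vector $H_f(\lambda,:)V_n$, where $V_n$ holds the top $n$ right singular vectors of $H_f$.

**Proposition 10.** *For every $n\ge1$ and $\varepsilon\in(0,1]$ there is an $f\in\mathcal R$ over four symbols with*
$$\|f\|\ge1,\qquad\|H_f\|_F^2\le4n+5,\qquad\rho_2(f)\le\varepsilon,$$
*on which the SVD method with $n$ or fewer states outputs the zero function.*

*Proof.* Let $\Sigma=\{a,b,\triangleright,\triangleleft\}$. Choose $q\in(0,1)$ with $4(1-q^2)/q^2=\varepsilon^2$, so that $q^2\ge4/5$. Put
$$f(b)=1,\qquad f(\triangleright\,a^{nj}\,\triangleleft)=2(1-q^2)q^{j-1}\quad(j\ge0),$$
and let $f$ vanish elsewhere. The indicator of the string $b$ has rank 2 and is at distance $\varepsilon$ from $f$.

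The nonzero entries of $H_f$ fall into three blocks that share no rows or columns. The first lies in row $\lambda$ and the second in column $\lambda$. Each has the single singular value $\|f\|\le\sqrt2$. The third has rows $\triangleright a^i$ and columns $a^{i'}\triangleleft$. It splits according to $i\bmod n$ into $n$ blocks of rank one. One of them has singular value $2/q$ and the others have singular value $2$.

This gives the bound on $\|H_f\|_F$. It also shows that $V_n$ is supported on strings $a^{i'}\triangleleft$, where $f$ vanishes. So the initial vector is zero. $\square$

On these targets the SVD method has error at least 1. Algorithm 2 with $\hat\rho=\varepsilon$ and only two states has error $O(\varepsilon\log(2n/\varepsilon))$.

## 6. Conclusion

We have extended the local loss approach to hypotheses with fewer states than the target. Specifically, we have: (1) given a local loss whose minimizers are best approximations for every number of states; (2) approximated the optimal error in polynomial time, with only a logarithmic dependence on the length of strings; (3) derived a finite-sample bound that needs no basis and no assumption on the distribution; and (4) shown that the SVD method has no comparable guarantee. We do not know whether the factor $\Lambda$ in Theorem 4 can be removed for general alphabets.

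## A. Technical Proofs

### A.1. Proof of Proposition 6

By (3), $\bar Q_D\mathbf B_0^\top=Q_D(I+D)$. Since $\mathbf B_0^\top\mathbf B_0\preceq I$,
$$R_hR_h^\top=\bar Q_D\bar Q_D^\top-Q_DQ_D^\top\succeq Q_D\big((I+D)^2-I\big)Q_D^\top\succeq MM^\top.$$
Hence $\operatorname{tail}_k(M)\le\operatorname{tail}_k(R_h)\le\rho_k(h)$ by Lemma 1. This proves part (1).

For part (2), assume $p>n$. For a square-summable matrix $Y$ with rows indexed by $\Sigma^*$ and $p$ columns, define
$$\mathcal TY=\sum_aT_aYB_a^\top,\qquad\mathcal AY=Y-\mathcal TY,\qquad\mathcal E(Y)=\langle Y,\mathcal AY\rangle.$$
As $\mathcal TY=[0,T_{a_1}Y,\dots,T_{a_m}Y]\mathbf B_0^\top$, we have $\|\mathcal TY\|_F\le\|Y\|_F$. Expanding the square then gives
$$\|\mathcal AY\|_F^2\le2\,\mathcal E(Y).\tag{5}$$
So $\mathcal E$ is a nonnegative quadratic form, and its square root obeys the triangle inequality. Put $\mathcal E_D(Y)=\mathcal E(Y)+\|YD^{1/2}\|_F^2$. Equation (4) reads
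$$\mathcal AQ_D+Q_DD=h\beta^\top=\mathcal AQ_0.\tag{6}$$
It is nonsingular for $D\succ0$, because $\mathcal E_D$ is then positive definite.

We follow the quantity
$$F(D)=\Big(\mathcal E(Q_0-Q_D)+\|Q_DD^{1/2}\|_F^2\Big)^{1/2},$$
which satisfies $F(0)=0$. The result follows from three claims.

*Claim 1: If $D,G\succeq0$, then $F(D+G)\le F(D)+\|Q_DG^{1/2}\|_F$.*

Write $Q=Q_D$, $Q'=Q_{D+G}$, $\Delta=Q-Q'$ and $c=\|QG^{1/2}\|_F$. By (6), $\mathcal A\Delta+\Delta D=Q'G$. Taking the inner product with $\Delta$ and adding $\langle Q',Q'G\rangle$, we get
$$\mathcal E_D(\Delta)+\|Q'G^{1/2}\|_F^2=\langle Q,Q'G\rangle\le c\,\|Q'G^{1/2}\|_F.$$
Thus $\|Q'G^{1/2}\|_F\le c$, and the left side is at most $c^2$. Now
$$F(D+G)^2=\mathcal E\big((Q_0-Q)+\Delta\big)+\|(Q-\Delta)D^{1/2}\|_F^2+\|Q'G^{1/2}\|_F^2.$$
The triangle inequality, applied to the triples $(Q_0-Q,\,Q,\,0)$ and $(\Delta,\,-\Delta,\,Q')$, gives the claim.

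*Claim 2: The final $D$ has at most $n$ eigenvalues less than 1.*

Each step replaces $D$ by $D^{1/2}(I+P)D^{1/2}$. This matrix is at most $2D$, and its determinant is $2^{p-k}\det D$. At the end, therefore,
$$D\preceq2^{J-L}I,\qquad\log\det D=J(p-k)-Lp.$$
If $n+1$ eigenvalues were less than 1, we would have $J(p-k)-Lp<(p-n-1)(J-L)$. This simplifies to $J(n+1-k)<L(n+1)$, contrary to the choice of $J$.

*Claim 3: The output satisfies $\operatorname{rank}(h')\le\operatorname{rank}(\Pi)$ and $\|h-h'\|\le4F(D)$, where $D$ is the final damping.*

Every row of $X'$ lies in the range of $\Pi$, and $H_{h'}$ has $X'^\top$ as a right factor. This gives the rank bound.

Write $Q=Q_D$ and $Q'=H_hX'$. Since $\Pi$ commutes with $D$, equation (3) gives
$$Q'=Q'\Pi,\qquad(\mathcal AQ'+Q'D)\Pi=(\mathcal AQ_0)\Pi.\tag{7}$$
Let $\Delta=Q-Q'$ and $E=\Delta(I-\Pi)=Q(I-\Pi)$. By (6) and (7), $(\mathcal A\Delta+\Delta D)\Pi=0$. Using (5) and the Cauchy–Schwarz inequality,
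$$\mathcal E_D(\Delta)=\langle E,\mathcal A\Delta\rangle+\langle E,\Delta D\rangle\le\Big(2\|E\|_F^2+\|ED^{1/2}\|_F^2\Big)^{1/2}\mathcal E_D(\Delta)^{1/2}.$$
On the range of $I-\Pi$ we have $D\succeq I$, so $\|E\|_F\le\|ED^{1/2}\|_F\le\|QD^{1/2}\|_F\le F(D)$. Hence $\mathcal E_D(\Delta)\le3F(D)^2$. By the triangle inequality,
$$F':=\Big(\mathcal E(Q_0-Q')+\|Q'D^{1/2}\|_F^2\Big)^{1/2}\le(1+\sqrt3)F(D).$$

It remains to relate $F'$ to the error. By (7), $\|Q'D^{1/2}\|_F^2=\langle Q',\mathcal A(Q_0-Q')\rangle$, and so
$$F'^2=\langle Q_0,\mathcal A(Q_0-Q')\rangle.$$
By (2), $Q_0(u,:)B_a=Q_0(ua,:)$, which implies $\langle Q_0,\mathcal AY\rangle=Y(\lambda,:)\alpha$ for every $Y$. Since $Q_0(\lambda,:)=\alpha^\top$ and $Q'(\lambda,:)=h^\top X'$, we obtain $F'^2=\|h\|^2-\langle h,h'\rangle$. Finally $\|h'\|\le\|\alpha\|=\|h\|$, so $\|h-h'\|^2\le2F'^2$. The claim follows from $\sqrt2(1+\sqrt3)<4$.

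To conclude, Claim 1 and (2) give $F(2^{-L}I)\le2^{-L/2}\|H_h\|_F\le\tau$. In each step $G=D^{1/2}PD^{1/2}$, so
$$\|Q_DG^{1/2}\|_F=\|MP\|_F=\operatorname{tail}_k(M)\le\tau.$$
The final $D$ thus has $F(D)\le(J+1)\tau$, and Claims 2 and 3 give part (2). $\square$

### A.2. Proof of Proposition 8

Write $\rho=\rho_r(f)$.

Suppose first that $n<128r$. There is one call to Algorithm 1, and $\|H_f\|_F^2\le2^L\hat\rho^2$. If $\hat\rho\ge\rho$, Proposition 6 shows that the call is not blocked and that the error is at most
$$4(J+1)\hat\rho\le12L\,\frac{n+1}{n+1-r}\,\hat\rho.$$
This suffices, because $n+1\le23\sqrt{rn}$.

From now on $n\ge128r$. Then $n^{-1/2}\le\mu\le1/8$ and $\mu\le\kappa$, and every call to Algorithm 1 has $J\le2L$.

*Running time.* If $\kappa>1/8$ there is one round. Otherwise, after $t$ rounds we have $\gamma\le e^{-\mu t}\hat\rho$, which is at most $\mu\hat\rho$ once $t\ge\mu^{-2}$. So there are at most $\mu^{-2}+2\le n$ rounds, and at most $n^2$ calls in all. Neither $\Gamma$ nor Shrink increases the rank, so $\operatorname{rank}(h)\le d+n$ throughout. This proves the time bound.

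Moreover, $\gamma\ge\frac78\mu\hat\rho$ in every round, so every call has threshold
$$\tau=8\mu\gamma\ge4\hat\rho/n.\tag{8}$$

*The comparator.* Now assume $\hat\rho\ge\rho$, and let $g^*$ attain $\rho_r(f)$. At any moment put $g=\Gamma^jg^*$, where $j\le n^2$ is the number of discounts applied so far. Then $\operatorname{rank}(g)\le r$. Since $(1-(1-\omega)^{j|x|})^2\le j\omega|x|$,
$$\|f-g\|\le\|\Gamma^j(f-g^*)\|+\|f-\Gamma^jf\|\le\rho+\sqrt{j\omega}\,\|H_f\|_F\le\rho',$$
where $\rho'=\rho+\mu\hat\rho\le2\hat\rho$.

*One round.* Suppose that a round starts with $\|h-g\|\le\gamma$, as the first one does. A discount acts on both $h$ and $g$, so it does not increase their distance. By Lemma 7, each blocked call decreases the squared distance by at least $32\mu^2\gamma^2$. There are thus at most $1/(32\mu^2)<n$ blocked calls, and the round produces an output $h'$.

We check the hypothesis of Proposition 6(2) for the successful call. Before the last discount, $\|h\|\le\gamma+\rho'+\|f\|\le4\|H_f\|_F$. Using $(t+1)(1-\omega)^t\le1/\omega$, the choice of $L$, and (8), we get
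$$\|H_{\Gamma h}\|_F^2\le\frac{\|h\|^2}{\omega}\le\frac{16n^3\|H_f\|_F^4}{\hat\rho^2}\le2^L\tau^2.$$
So the call changes its argument by at most $4(2L+1)\tau\le\kappa\gamma$, and
$$\|h'-g\|\le(1+\kappa)\gamma.\tag{9}$$
If $\kappa>1/8$, the first round already gives $\|f-h'\|\le\rho'+(1+\kappa)\hat\rho\le\rho+10\kappa\hat\rho$.

*Several rounds.* Suppose now that $\eta=4\kappa\le1/2$. If $(1-\eta)\|f-h'\|^2\le\rho'^2$, then
$$\|f-h'\|\le(1+\eta)\rho'\le\rho+9\kappa\hat\rho,$$
and a good function has been recorded. Otherwise, by (9), the updated function $h=(1-\eta)h'+\eta f$ satisfies
$$\begin{aligned}\|h-g\|^2&=(1-\eta)\|h'-g\|^2+\eta\|f-g\|^2-\eta(1-\eta)\|f-h'\|^2\\&\le(1-4\kappa)(1+\kappa)^2\gamma^2\le(1-\kappa)^2\gamma^2.\end{aligned}$$
So the next round again starts with $\|h-g\|\le\gamma$. If this continues until the last round, where $\gamma\le\mu\hat\rho$, then (9) gives $\|f-h'\|\le\rho'+2\mu\hat\rho\le\rho+3\kappa\hat\rho$.

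In all cases some recorded function has error at most $\rho+10\kappa\hat\rho$. Since $\kappa=96L\mu$ and $\mu\le\sqrt{3r/n}\le\sqrt{3rn}/(n-r+1)$, the proposition follows. $\square$

### A.3. Proofs of Theorems 4 and 5

If $d$ is at most the permitted number of states, we return a minimal WA for $f$. Otherwise $\rho=\rho_r(f)>0$.

Both theorems need a short list of guesses for $\rho$. Let $\tau_i=2^{-i}\|H_f\|_F$, and call Damp$(f,r,r,2i,\tau_i)$ for $i=1,2,\dots$ until a call is blocked. By Proposition 6, a call that is not blocked implies
$$\rho\le4\big(2i(r+1)+1\big)\tau_i.$$
So the search stops at some $i^*=O(\log(2r\|H_f\|_F/\rho))$. The blocked call implies $\tau_{i^*}<\rho$, while $\tau_0\ge\|f\|\ge\rho$. Hence one of $\tau_0,\dots,\tau_{i^*}$ lies in $[\rho,2\rho)$.

For Theorem 4, run Algorithm 2 with each of these guesses and keep the output closest to $f$. Proposition 8 gives the result.

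For Theorem 5, let $t=\operatorname{tail}_r(H_f)$, which equals $\operatorname{tail}_r(Q_0)$ by (2). For each guess $\hat\rho$, run Algorithm 1 on $f$ with
$$k=r,\qquad n=3r,\qquad\tau=\hat\rho,\qquad L=\lceil2\log(2+t/\hat\rho)\rceil,$$
and keep the best output. We make two changes to the algorithm. First, take $J=2L$. Second, start from the matrix $D_0$ that has eigenvalue $\epsilon=\min\{2^{-L},\hat\rho^2/\|H_f\|_F^2\}$ on the top $r$ right singular vectors of $Q_0$, and eigenvalue $2^{-L}$ on their orthogonal complement.

Consider the guess $\hat\rho\in[\rho,2\rho)$, for which the run is not blocked. We have $\|Q_0D_0^{1/2}\|_F^2\le2\hat\rho^2$, so Claims 1 and 3 bound the error by $4(J+2)\hat\rho=O(L\rho)$.

To count the states, note that the final damping satisfies
$$2^{-J}D\preceq D_0,\qquad\det(2^{-J}D)=\epsilon^r\,2^{-L(d-r)-Jr}.$$
Suppose $D$ had $3r+1$ eigenvalues less than 1. Then the $r$ smallest eigenvalues of $2^{-J}D$ would be at most $\epsilon$, the next $2r+1$ would be less than $2^{-J}$, and the rest would be at most $2^{-L}$. Comparing with the determinant gives $J(r+1)<L(2r+1)$, which is false for $J=2L$. So $\operatorname{rank}(\Pi)\le3r$.

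Finally, suppose $f$ vanishes on strings longer than $T$, and let $g$ attain $\rho$. The matrix $H_f$ is zero outside the rows with $|u|\le T$. In those rows, each value of $f-g$ occurs at most $T+1$ times in $H_f-H_g$. Hence $t\le\sqrt{T+1}\,\rho$, which gives the last statement of Theorem 5. $\square$
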